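# Scale, Roughness, and Long Memory: The excess entropy of general renewal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marzen and Crutchfield found that renewal processes with Pareto interevent intervals have divergent excess entropy only at tail exponent $\alpha=1$. We determine the excess entropy of every renewal process, in discrete or continuous time, to within three nats uniformly in the window length. (When the mean interval is infinite we condition, as they did, on an event in the window.) It is the sum of a *scale entropy* and a *roughness*. For bounded, regularly varying densities this resolves the critical point $\alpha=1$, which contains stationary processes of both finite and infinite excess entropy. Three further results concern discrete time. For an eventually nonincreasing interevent distribution with finite mean, excess entropy diverges exactly when the power spectrum has infinite entropy across octaves. Up to bounded error, the growth curves of stationary renewal processes are exactly the nondecreasing concave functions $g$ with $\sum_\ell g(\ell)/(\ell\log^2\ell)<\infty$. Finally, any memoryless channel whose output depends on its input changes the excess entropy by a bounded amount, provided the intervals have a finite moment of order above $1/2$. This fails for every order below $1/2$.

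## I. Introduction

Long memory in a time series can be diagnosed in two ways. One looks for slowly decaying correlations, using the power spectrum or the Hurst index. The other asks whether the information shared by past and future, the *excess entropy*, grows without bound [4, 5]. Either diagnosis is useful only if we know which structures produce it.

Renewal processes are a natural test case. Their second-order statistics are well understood [6, 7], and so are their causal states [2, 3]. Marzen and Crutchfield [1] compared the two diagnoses for the survival function $t^{-\alpha}$. They found that excess entropy is finite for $\alpha\ne1$ and grows as $\log\log\ell$ with the window length $\ell$ at $\alpha=1$. Statistical complexity is infinite for $\alpha\le1$, while the usual second-order signatures appear already for $\alpha<2$.

That calculation treats one family, and its divergent member has infinite mean interval and hence no stationary probability law. The general formulae of Refs. [2, 3] do not directly decide other cases, since they are differences of terms that may both be infinite. Stationary ergodic processes with infinite excess entropy are known from special constructions [8–10]. For general discrete-time renewal processes, the only growth bound we know of is the elementary $O(\log\ell)$; see, e.g., Ref. [11].

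Here, we treat all interevent distributions. Excess entropy turns out to have two sources: intervals may be spread over many time scales, or concentrated on a small part of each scale. The transition of Ref. [1] is due to the first. For stationary discrete-time processes, separating the two shows what the power spectrum says about memory and which rates of divergence are possible.

Section II fixes notation. Section III states and discusses the results, and Sec. IV concludes. The proofs are in the appendices.

## II. Background

Interevent intervals are independent copies of a variable $T$ with values in $\{1,2,\dots\}$ or in $(0,\infty)$. In discrete time, integrals are sums, $\int_a^b$ runs over $(a,b]$, and the size $|K|$ of a set is its cardinality. Write $F$ for the mass function or density of $T$, when there is one. Set
$$w(t)=\Pr(T\ge t),\qquad \mu=\langle T\rangle,\qquad Z(\ell)=\int_0^\ell w(t)\,dt=\langle\min(T,\ell)\rangle ,$$
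where brackets denote expectation. Windows satisfy $\ell\ge2$ and are integers in discrete time. We allow $\ell=\infty$ when $\mu<\infty$. Logarithms are natural, and $\eta(x)=x\log(1/x)$.

The past is the record at times $\le0$. Let $A$ be the time since the last event, $B$ the time to the next, $L=A+B$, and $M=\min(L,\ell)$. Define the law $\Pr_\ell$ by
$$\Pr\nolimits_\ell(L\in dt)=\frac{\min(t,\ell)}{Z(\ell)}\Pr(T\in dt),\qquad B\text{ uniform on }(0,M]\text{ given }L, \tag{1}$$
with independent copies of $T$ before time $-A$ and after time $B$. Then $B$ has density $w/Z(\ell)$ on $(0,\ell]$.

If $\mu<\infty$, then $\Pr_\infty$ is the stationary process, and $\Pr_\ell$ is that process conditioned on an event in $(0,\ell]$. If $\mu=\infty$, Eq. (1) is the conditioned law of Ref. [1], up to a unit shift in discrete indexing.

Let $\mathbf E(\ell)$ be the mutual information under $\Pr_\ell$ between the past and the record in $(0,\ell]$. The other intervals are independent of $(A,B)$, so
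$$\mathbf E(\ell)=I[A;B].$$
When $\mu<\infty$, the excess entropy is $\mathbf E=\mathbf E(\infty)$. In that case we also use the unconditioned information $\mathbf E^\circ(\ell)$ between the past and $(0,\ell]$, computed under $\Pr_\infty$. With $\pi_\ell=Z(\ell)/\mu$, the chain rule gives
$$\mathbf E^\circ(\ell)=\pi_\ell\,\mathbf E(\ell)+I[A;1_{\{B\le\ell\}}]. \tag{2}$$
The last term is at most $\log2$ and tends to zero. Thus both curves tend to $\mathbf E$, and they are asymptotically equivalent when they diverge.

In discrete time, $X_t\in\{0,1\}$ indicates an event. The stationary process is mixing when the support of $F$ has greatest common divisor one. Its statistical complexity $C_\mu\ge\mathbf E$ is the entropy of its causal state. By Ref. [2, Thm. 1], that state is a function of $A$. It is $A$ itself unless $F(t+\Delta)=\lambda F(t)$ for some fixed $\Delta,\lambda$ and all large $t$, in which case $F$ decays geometrically.

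## III. Intrinsic Memory in General Renewal Processes

The first source of memory is the *scale entropy*
$$S(\ell)=\int_0^\ell\frac{w(t)}{Z(\ell)}\log\frac{Z(\ell)}{t\,w(t)}\,dt .$$
The integrand is nonnegative because $tw(t)\le Z(t)$. In continuous time, $S(\ell)$ is the differential entropy of $\log B$.

For the second, put $j(t)=\lceil\log_2t\rceil$ and $k=j(\ell)$, and call $O_j=(2^{j-1},2^j]$ an *octave*. Divide the time axis into *cells*: the nonempty octaves with $j\le k$, followed by consecutive intervals of length $2^{k-1}$. Let $K$ be the cell containing $L$. The *roughness* is the mean relative entropy
$$R(\ell)=\sum_\kappa\Pr\nolimits_\ell(K=\kappa)\,D\big(\text{law of }L\text{ given }K=\kappa\ \big\|\ \text{uniform law on }\kappa\big).$$
It takes values in $[0,\infty]$.

Call $F$ *tame* if its envelope $F^*(t)=\sup_{s\ge t}F(s)$ satisfies
$$\int_0^\infty\min(t,\ell)F^*(t)\,dt\le C\,Z(\ell)\qquad\text{for some }C\text{ and all }\ell\ge2. \tag{3}$$
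A bounded $F$ is tame if $F^*=O(F)$ at infinity. This covers bounded densities that are eventually nonincreasing, or regularly varying of negative index [16, Thm. 1.5.3].

**Theorem 1.** *Consider any renewal process in discrete or continuous time.*

*(a) For every window $\ell$,*
$$S(\ell)+R(\ell)-3\ \le\ \mathbf E(\ell)\ \le\ S(\ell)+R(\ell)+\log3 .$$

*(b) If $\mu<\infty$, then $\mathbf E<\infty$ if and only if $F$ exists and*
$$\int_0^\infty tF(t)\log^+\frac{F(t)}{w(t)^2}\,dt<\infty .$$

*(c) If $F$ is tame, then $R(\ell)\le\log(8C+2)$ and $\mathbf E(\ell)=S(\ell)+O(1)\le\log\log\ell+O(1)$.*

Since $S$ and $R$ are nonnegative, nothing cancels. The theorem also explains why $\alpha=1$ is special. There $tw(t)$ is constant, so $B$ is spread evenly over about $\log_2\ell$ octaves. By part (c), the resulting $\log\log\ell$ is the fastest divergence available to a tame distribution.

Independence of the intervals matters little. The lower bound in (a) holds for every stationary simple point process that has finite intensity and is almost surely nonempty, with $T$ its Palm interval. If the events come from a Markov renewal process with $n$ hidden states, the upper bound holds after adding $2\log n$. Appendix A proves these statements along with the theorem.

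For regularly varying densities we can say more.

**Theorem 2.** *Let $F$ be bounded and regularly varying of index $-1-\alpha$, with $\alpha>0$, in discrete or continuous time.*

*(a) If $\alpha>1$, then $\mathbf E<\infty$.*

*(b) If $\alpha<1$, then*
$$\mathbf E(\ell)\to\log\frac{\alpha}{1-\alpha}+\frac{\alpha^2+\alpha-1}{\alpha(1-\alpha)}+(1-\alpha)\int_0^\infty\eta\big(u^{-\alpha}-(1+u)^{-\alpha}\big)\,du .$$

*(c) If $\alpha=1$ and $\mu=\infty$, then $\mathbf E(\ell)=S(\ell)-2+o(1)\to\infty$.*

*(d) If $\alpha=1$ and $\mu<\infty$, then $\mathbf E=\infty$ if and only if $\int_1^\infty w(t)\log\frac1{tw(t)}\,dt=\infty$.*

The limit in (b) and the constant $-2$ in (c) were found for exact power laws in Ref. [1]. They are therefore universal in this class. The rate at the critical point is not. For bounded $F(t)\sim c\,t^{-2}\Lambda(t)$, App. B gives:

| $\Lambda(t)$ | Mean interval | $\mathbf E(\ell)$ |
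|---|---|---|
| $(\log t)^{-\beta}$, $\beta<1$ | infinite | $\log\log\ell+O(1)$ |
| $(\log t)^{-1}$ | infinite | $\sim\frac12\log\log\ell$ |
| $(\log t)^{-1}(\log\log t)^{-\beta}$, $1<\beta<2$ | finite | $\asymp(\log\log\ell)^{2-\beta}$ |
| $(\log t)^{-1}(\log\log t)^{-2}$ | finite | $\asymp\log\log\log\ell$ |
| $(\log t)^{-1}(\log\log t)^{-\beta}$, $\beta>2$ | finite | bounded |

In discrete time, the third and fourth rows are stationary mixing processes with $\mathbf E=\infty$. No conditioning is needed to define them.

Regular variation of the survival function alone would not suffice. For each $\alpha<1$, App. B exhibits a discrete distribution with $w(t)\sim t^{-\alpha}$ and $\mathbf E(\ell)\sim\log\ell$. The remark in Ref. [1] that divergence depends only on the asymptotics of $w$ thus needs a hypothesis such as tameness.

We turn to second-order statistics. For general processes, even a flat spectrum is compatible with great complexity [12]. For renewal processes, the spectrum determines the growth of the scale entropy. Let $\nu$ be the spectral measure of the unit-mean process $\mu X_t$, and let $q_j$ be its power in the $j$th frequency octave:
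$$\operatorname{Cov}(\mu X_0,\mu X_n)=\int_{(-\pi,\pi]}e^{in\theta}\,\nu(d\theta),\qquad q_j=\nu\{2^{-j}\le|\theta|<2^{1-j}\},\quad j\ge1 .$$

**Theorem 3.** *Consider a discrete-time renewal process with $\mu<\infty$.*

*(a) $S(\ell)=(1+o(1))\sum_{j=1}^k\eta(q_j)+O(1)$. Hence $\sum_jq_j\log(1/q_j)=\infty$ implies $\mathbf E=\infty$. If $F$ is tame, the converse holds, and in the divergent case $\mathbf E(\ell)\sim\sum_{j=1}^k\eta(q_j)$.*

*(b) $C_\mu=\infty$ if and only if $\sum_jj\,q_j=\infty$.*

*(c) If $\operatorname{Var}(X_1+\dots+X_n)=O(n^{2h})$ for some $h<1$, then $\mathbf E\le C_\mu<\infty$.*

For tame stationary processes, then, both informational divergences can be read from the spectrum. The Hurst index misses them because they occur only where it equals one.

Reference [13] asserts that long-range dependent countable Markov chains have infinite past–future information. Its calculation starts the chain away from equilibrium and does not carry over to the stationary quantity. For a Pareto tail with $1<\alpha<2$, the age chain is long-range dependent, but its past–future information is at most $H[A]<\infty$.

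Next is the inverse problem: which growth curves can a renewal process have?

**Theorem 4.** *Consider stationary renewal processes in discrete time.*

*(a) A function $g$ equals $\mathbf E^\circ(\ell)+O(1)$ for some such process if and only if $g$ is within a bounded distance of a nondecreasing concave function and*
$$\sum_{\ell\ge2}\frac{g(\ell)}{\ell\log^2\ell}<\infty .$$
*The process can be chosen mixing.*

*(b) Let $g$ be nondecreasing and concave on $[0,\infty)$. Some tame $F$ gives $\mathbf E^\circ(\ell)=g(\log\log\ell)+O(1)$ if and only if $\int_1^\infty g(x)x^{-2}dx<\infty$. One can choose $F$ nonincreasing.*

For example, the rate $\log\ell/(\log\log\ell)^\beta$ is attained exactly when $\beta>1$. Rates $(\log\ell)^\beta$ with $0<\beta<1$ were known for nonergodic mixtures of periodic processes [9, 10]. Mixing renewal processes attain them too.

Finally, we allow measurement error. Given $X$, let the observations $Y_t$ be independent with laws $Q_{X_t}$, where $Q_0\ne Q_1$. Define $\mathbf E_Y(\ell)$ and $\mathbf E^\circ_Y(\ell)$ from $Y$, with the hidden process distributed as $\Pr_\ell$ and $\Pr_\infty$, respectively. In general $Y$ is not a renewal process, so the reduction to $I[A;B]$ is unavailable.

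**Theorem 5.** *Let time be discrete.*

*(a) If $\langle T^\gamma\rangle<\infty$ for some $\gamma>1/2$, there is a finite $c=c(F,Q_0,Q_1)$ such that*
$$\mathbf E(\ell)-c\le\mathbf E_Y(\ell)\le\mathbf E(\ell)\qquad\text{for all }\ell .$$
*If $\mu<\infty$, the same holds for $\mathbf E^\circ$ and $\mathbf E_Y^\circ$.*

*(b) For every $0<\gamma<1/2$ there are a distribution with $\langle T^\gamma\rangle<\infty$ and a binary symmetric channel with $Q_0\neq Q_1$ such that $\mathbf E(\ell)\to\infty$ while $\mathbf E_Y(\ell)$ stays bounded.*

In particular, the discrete-time $\log\log\ell$ law of Ref. [1] survives when each symbol is flipped with probability $0.499$. So does every rate in the table and in Theorem 4. The exponent $1/2$ is familiar from the random coin tossing problem of Harris and Keane [14] and Levin, Pemantle, and Peres [15]. Part (b) uses their second-moment method.

## IV. Conclusion

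Up to three nats, a renewal process's excess entropy is its scale entropy plus its roughness. Scale entropy grows at most as $\log\log\ell$, so any faster divergence must come from fine structure in the interevent distribution. For stationary discrete-time processes, the first mechanism is visible in the low-frequency spectrum, and the two together obey a sharp series test. A growth curve that fails the test cannot come from such a process, with or without memoryless noise.

Several questions remain. We have not optimized the constants in Theorem 1, and Theorems 3–5 are proved only in discrete time. We do not know whether a finite moment of order exactly $1/2$ suffices in Theorem 5.

## Appendix A: Scale Entropy and Roughness

Put $A'=A$ in continuous time and $A'=A+1$ in discrete time. Given $L$, the variable $A'$ is uniform on $(L-M,L]$. The definitions give, for $x\ge0$,
$$|K|\le M\le2|K|,\qquad \Pr\nolimits_\ell(B\le xM\mid L)\le x,\qquad \Pr\nolimits_\ell(A'\le xL\mid L)\le x. \tag{A1}$$

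We use two consequences of Gibbs' inequality. A nonnegative integer variable of mean at most $2$ has entropy at most $\log(27/4)<2$. Any integer variable $W$ satisfies
$$H[W]\le2\langle\log(1+|W|)\rangle+1. \tag{A2}$$
In particular, two integer variables whose difference has bounded absolute mean have entropies that differ by $O(1)$.

**Proof of Theorem 1(a).** Given $L$, the density of $B$ is $1/M$. Its marginal density is $w/Z(\ell)$. Hence $I[L;B]=S(\ell)-\langle\log(M/B)\rangle$, and (A1) gives
$$S(\ell)-1\le I[L;B]\le S(\ell). \tag{A3}$$

Condition on $K=\kappa$. Write $h_\kappa$ for entropy in discrete time and differential entropy in continuous time, with value $-\infty$ for a law that is not absolutely continuous. Both $A$ and $B$ now have bounded support and bounded density, so their entropies are finite. Also
$$h_\kappa[A,B]=h_\kappa[L,B]=h_\kappa[L]+h_\kappa[B|L].$$
Therefore
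$$I[A;B|\kappa]=I[L;B|\kappa]+\big(\log|\kappa|-h_\kappa[L]\big)+\big(h_\kappa[A]-\log|\kappa|\big).$$

The first bracket averages to $R(\ell)$. The second lies in $[0,\log3]$. Indeed, $h_\kappa[A]\ge h_\kappa[A|L]\ge\log|\kappa|$ by (A1), and $A$ ranges over a set of size at most $3|\kappa|$. Average over $\kappa$ and add $I[K;B]$. Since $K$ is a function of $L$, we get
$$I[L;B]+R(\ell)\le I[A,K;B]\le I[L;B]+R(\ell)+\log3. \tag{A4}$$

Now $I[A;B]\le I[A,K;B]\le I[A;B]+H[K|A]$. Let $N\ge0$ be the number of steps from the cell of $A'$ to the cell $K$, so that $H[K|A]\le H[N]$. Put $d=2^{k-1}$, which is infinite if $\ell=\infty$.

- If $L\le3d$, the cells below $K$ are the octaves below $O_{j(L)}$. For $r\ge1$, (A1) gives $\Pr_\ell(N\ge r\mid L)\le2^{j(L)-r}/L\le2^{1-r}$.
- If $L>3d$, then $A'>L-2d>d$. All cells above $d$ have length $d$, so $N\le2$.

Thus $\langle N\rangle\le2$ and $H[K|A]<2$. With (A3) and (A4), this proves (a). ∎

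For dependent intervals, Palm inversion [18] shows that $(L,B)$ still has law (1). Data processing then gives the lower bound. For a Markov renewal process, let $\sigma,\sigma'$ be the hidden states at times $-A$ and $B$. Then past, $(A,\sigma)$, $(B,\sigma')$, future form a Markov chain, also given $B\le\ell$. The information is therefore at most $I[A,\sigma;B,\sigma']\le I[A;B]+2\log n$.

**Proof of Theorem 1(b).** If $T$ has no density, then $R(\infty)=\infty$. Otherwise $(A,B)$ has density $F(L)/\mu$, with marginal densities $w(A')/\mu$ and $w(B)/\mu$. Its information density is
$$\log\frac{\mu F(L)}{w(L)^2}-\log\frac{w(A')}{w(L)}-\log\frac{w(B)}{w(L)} .$$
Given $B=b$, or given $A'=b$, the variable $L$ is distributed as $T$ conditioned on $T\ge b$. Under that law, $\Pr(w(L)\le xw(b))\le x$. So each of the last two logarithms is nonnegative with mean at most one. The negative part of an information density is always integrable, and (b) follows. ∎

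**Proof of Theorem 1(c).** Let $F_\kappa=\sup_\kappa F$. On $\kappa$, the density of $L$ is at most $2|\kappa|F_\kappa/Z(\ell)$. Jensen's inequality gives
$$R(\ell)\le\log\Big(\frac2{Z(\ell)}\sum_\kappa|\kappa|^2F_\kappa\Big).$$
On the cell $\kappa^-$ preceding $\kappa$, we have $F^*\ge F_\kappa$ and $\min(t,\ell)\ge|\kappa^-|\ge|\kappa|/2$. Thus
$$|\kappa|^2F_\kappa\le4\int_{\kappa^-}\min(t,\ell)F^*(t)\,dt .$$
Only the discrete cell $\{1\}$ has no predecessor, and it contributes $F(1)\le Z(\ell)$. Equation (3) now gives $R(\ell)\le\log(8C+2)$.

By Jensen's inequality again,
$$S(\ell)\le\log\int_0^\ell\frac{dt}{1+t}+\langle\log(1+1/B)\rangle\le\log\log(1+\ell)+\log2+\frac1{Z(2)} .\qquad∎$$

## Appendix B: Regularly Varying Interevent Distributions

We use the uniform convergence theorem, Potter's bounds, and Karamata's theorem [16, Sec. 1.5]. They give $w(t)\sim tF(t)/\alpha$. They also give $Z(t)\sim tw(t)/(1-\alpha)$ when $\alpha<1$, and $tw(t)/Z(t)\to0$ when $\alpha=1$.

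**Proof of Theorem 2.** Since $F$ is tame, for $\mu<\infty$ we have $\mathbf E<\infty$ exactly when $S(\infty)<\infty$. This proves (a) and (d).

Assume $\mu=\infty$. The density of $A$ is $G/Z(\ell)$, where $G(a)=\Pr(a<T\le a+\ell)$. Hence
$$\mathbf E(\ell)=S(\ell)+\langle\psi\rangle,\qquad\psi=\log\frac{B\,F(L)}{G(A)} .$$

We first justify passing to the limit in $\langle\psi\rangle$. Fix a large $t_0$. The event $L\le t_0$ contributes $O(1/Z(\ell))=o(1)$ to $\langle|\psi|\rangle$, because $F$ is bounded and $G(A)\ge\Pr(t_0<T\le\ell)$ there.

For $L>t_0$, the values of $F$ on $[L/2,2L]$ are comparable to $F(L)$. The interval $(A+M/2,A+M]$ lies in that range, so $G(A)\ge cMF(L)$. If $L>2\ell$, all of $(A,A+\ell]$ lies in that range, so $G(A)\le C_1MF(L)$. If $L\le2\ell$, Potter's bound gives
$$G(A)\le w(A')\le C_2(L/A')^{\alpha+1}w(L)\le C_3(L/A')^{\alpha+1}MF(L).$$
(For $A'<t_0$, compare $w(A')\le1$ with $w(t_0)$.) So on $L>t_0$,
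$$|\psi|\le C_4\big(1+\log(M/B)+\log(L/A')\big).$$
By (A1), this bound is uniformly integrable in $\ell$.

*The case $\alpha=1$.* For fixed $t$ and $\varepsilon>0$, we have $\Pr_\ell(L\le t)\to0$ and $\Pr_\ell(L>\varepsilon\ell)\le\ell w(\varepsilon\ell)/Z(\ell)\to0$. Thus $L\to\infty$ and $L/\ell\to0$ in probability, and $B/L$ converges in law to a uniform variable $U$ on $(0,1)$.

Consequently $G(A)\sim w(A)\sim L^2F(L)/A$ in probability. So $\psi$ converges in law to $\log[U(1-U)]$, which has mean $-2$. Moreover,
$$S(\ell)\ge\log\frac{Z(\ell)}{\sup_{t\le\ell}tw(t)}\to\infty .$$
This proves (c).

*The case $\alpha<1$.* The rescaled density of $(A,B)/\ell$ converges locally uniformly to the probability density
$$\alpha(1-\alpha)(a+b)^{-1-\alpha},\qquad a>0,\quad0<b\le1 .$$
The marginals converge likewise, to $(1-\alpha)(a^{-\alpha}-(1+a)^{-\alpha})$ and $(1-\alpha)b^{-\alpha}$. So the information density $\psi+\log[Z(\ell)/(Bw(B))]$ converges in law to that of the limit.

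Its second term lies between $0$ and $\log(\ell/B)+O(1)$. For $0<\varepsilon<1-\alpha$, Karamata's theorem gives
$$\langle(\ell/B)^\varepsilon\rangle=\frac{\ell^\varepsilon}{Z(\ell)}\int_0^\ell t^{-\varepsilon}w(t)\,dt=O(1). \tag{B1}$$
That term is therefore uniformly integrable too, and $\mathbf E(\ell)$ tends to the mutual information of the limit law. Under that law, $\langle\log b\rangle=-1/(1-\alpha)$ and $\langle\log((a+b)/b)\rangle=1/\alpha$. Substitution gives (b). ∎

**The table.** Set $\Lambda=1$ on an initial interval. Since $tw(t)\sim c\Lambda(t)$, Theorem 1(c) gives
$$\mathbf E(\ell)=\log Z(\ell)-\langle\log\Lambda(B)\rangle+O(1).$$
For large values, $z=\log\log B$ has density asymptotically proportional to $e^z\Lambda(B)$, cut off at $\log\log\ell$. This weight is $e^{(1-\beta)z}$ in the first row, $1$ in the second, and $z^{-\beta}$ in the rest. Correspondingly, $-\log\Lambda(B)$ is $\beta z$, $z$, or $z+\beta\log z$. Integration gives the entries.

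**A rough power law.** Fix $\alpha<1$ and round a Pareto variable up to the set $\{\lceil e^{\sqrt i}\rceil:i\ge1\}$. Ratios of successive points tend to one, so $w(t)\sim t^{-\alpha}$.

A cell $(x,x+y]$ with $1\le y\le\min(x,\ell)$ contains at most $1+\log^2(x+y)-\log^2x=O(\log\ell)$ support points. Hence
$$R(\ell)\ge\langle\log(B/2)\rangle-\log\log\ell-O(1).$$
Equation (B1), which uses only $w$, gives $\langle\log B\rangle=\log\ell-O(1)$. Since also $\mathbf E(\ell)\le H[B]\le\log\ell$, Theorem 1 yields $\mathbf E(\ell)\sim\log\ell$.

## Appendix C: Spectral Power Across Octaves

Here and in App. D, time is discrete and $\mu<\infty$. Under $\Pr_\infty$, the interval $L$ has mass function $p(t)=tF(t)/\mu$. Put $J=j(L)$ and $P_j=p(O_j)$. We claim that
$$\pi_\ell S(\ell)=H[\min(J,k)]+O(1)=\sum_{j=0}^k\eta(P_j)+O(1). \tag{C1}$$

Work first under $\Pr_\ell$. The information $I[L;B]$ is at most the mean relative entropy of the conditional law of $B$ from any fixed law. Choose the law that spreads the probability of each octave uniformly over that octave. Since $|O_{j(B)}|\le M$, this gives $I[L;B]\le H[j(B)]$.

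Conversely, $\langle j(M)-j(B)\rangle\le2$ by (A1), so $I[L;B]\ge H[j(B)]-2$. By (A3), $S(\ell)=H[j(B)]+O(1)$ under $\Pr_\ell$.

Under $\Pr_\infty$, the variable $\min(j(B),k)$ equals $j(B)$ on $B\le\ell$ and is constant otherwise. Its entropy is therefore $\pi_\ell S(\ell)+O(1)$. Finally, $\langle|J-j(B)|\rangle\le2$, so (A2) proves (C1).

**Proof of Theorem 3.** Let $\varphi(z)=\langle z^T\rangle$ and $u_n=\Pr(X_n=1\mid X_0=1)$. Then $\sum_{n\ge0}u_nz^n=1/(1-\varphi(z))$ for $|z|<1$. The measure $\nu+\delta_0$ has Fourier coefficients $\mu u_{|n|}$, so its Poisson integral is $\mu\,[2\operatorname{Re}(1-\varphi(z))^{-1}-1]$.

Since $|1-\varphi(e^{i\theta})|\sim\mu|\theta|$, this function extends continuously to the unit circle for small $\theta\ne0$. There $\nu$ has a density $s$, and as $\theta\to0$,
$$s(\theta)+\frac\mu{2\pi}=\frac\mu\pi\,\frac{\langle1-\cos T\theta\rangle}{|1-\varphi(e^{i\theta})|^2}=(1+o(1))\sum_tp(t)\frac{1-\cos t\theta}{\pi t\theta^2}.$$
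The last sum is the density of $V/L$, where $V$ is independent of $L$ and has density $(1-\cos v)/(\pi v^2)$. Let $J'=j(L/|V|)$ and $r_j=\Pr_\infty(J'=j)$. Integration over a frequency octave gives
$$q_j+\mu2^{-j}/\pi=(1+o(1))\,r_j. \tag{C2}$$

The geometric term changes $\eta(q_j)$ by a summable amount. Since $r_j\to0$, it follows that
$$\sum_{j=1}^k\eta(q_j)=(1+o(1))\sum_{j=1}^k\eta(r_j)+O(1).$$
The sum on the right is, within $O(1)$, the entropy of $J'$ clipped to $[0,k]$. Because $\log|V|$ is integrable, $\langle|J-J'|\rangle<\infty$. So that entropy is $H[\min(J,k)]+O(1)$. Equation (C1) and Theorem 1 prove (a).

For (b), the description of causal states in Sec. II shows that $C_\mu<\infty$ exactly when $H[A]=H[B]<\infty$. The mass function of $B$ is nonincreasing, hence at most $1/b$ at $b$. This gives Wyner's bound $H[B]\ge\langle\log B\rangle$ [17].

Together with (A2), it shows that $H[B]<\infty$ exactly when $\langle j(B)\rangle<\infty$. As $\langle|j(B)-J'|\rangle<\infty$, that is equivalent to $\sum_{j\ge1}jr_j<\infty$. Now apply (C2).

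For (c), take $n=2^j$. Then
$$\mu^2\operatorname{Var}(X_1+\dots+X_n)=\int\frac{\sin^2(n\theta/2)}{\sin^2(\theta/2)}\,\nu(d\theta)\ge n^2q_j\sin^21 .$$
So $q_j$ decays geometrically, and (b) applies. ∎

## Appendix D: Attainable Rates of Divergence

Put $\tilde p(t)=p(t)\min(1,\ell/t)=\Pr_\infty(L=t,\,B\le\ell)$. We first show that
$$\mathbf E^\circ(\ell)=\sum_t\tilde p(t)\log\frac{t\,p(t)}{P_{j(t)}^2}+O(1). \tag{D1}$$

Let $K_t$ be the cell containing $t$, and write $j=j(t)$. By definition, $\pi_\ell R(\ell)$ is the $\tilde p$-weighted sum of the logarithm of
$$\frac{|K_t|\tilde p(t)}{\tilde p(K_t)}=\frac{tp(t)}{P_j}\cdot\frac{\tilde p(t)/\tilde p(O_j)}{p(t)/P_j}\cdot\frac{|K_t|}{t}\cdot\frac{\tilde p(O_j)}{\tilde p(K_t)} .$$
Set $x_t=2\max(1,t/\ell)$, and note that $\sum_t\tilde p(t)\log x_t\le1$. The last three factors each contribute $O(1)$:

- The second lies in $[1/2,2]$.
- The third lies in $[1/x_t,1]$.
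- The logarithm of the fourth averages, over $O_j$, to the entropy of the cell within that octave. The number of such cells is at most $x_t$ for every $t\in O_j$.

Next, $\tilde p(O_j)=P_j$ for $j<k$, and $\tilde p(O_j)\le2^{k+1-j}P_j$ for $j\ge k$. Since $\eta\le1/e$, Eq. (C1) becomes
$$\pi_\ell S(\ell)=\sum_t\tilde p(t)\log(1/P_{j(t)})+O(1).$$
Adding the two estimates and using Theorem 1(a) and Eq. (2) proves (D1).

**Proof of Theorem 4(a).** *Necessity.* The increment $\mathbf E^\circ(\ell)-\mathbf E^\circ(\ell-1)$ equals $H[X_\ell|X_1,\dots,X_{\ell-1}]$ minus the entropy rate. It is nonnegative and nonincreasing [4]. Also, by (A2),
$$\mathbf E^\circ(\ell)\le H[B1_{\{B\le\ell\}}]\le2\langle\log(1+B)1_{\{B\le\ell\}}\rangle+1 .$$
Since $\sum_{\ell\ge\max(b,2)}1/(\ell\log^2\ell)=O(1/\log(1+b))$, the series converges.

*Sufficiency.* After a bounded change, $g$ is nondecreasing and concave on $\{0,1,\dots\}$, with $g(0)=0$. Convergence of the series forces its increments $\Delta(t)=g(t)-g(t-1)$ to decrease to zero. Thus
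$$g(\ell)=\sum_tm(t)\min(1,\ell/t),\qquad m(t)=t\,[\Delta(t)-\Delta(t+1)]\ge0 .$$
Let $m_j=m(O_j)$. We have $\sum_{i\le j}m_i\le g(2^j)$ and $\sum_{j\ge1}g(2^j)/j^2<\infty$. Therefore $\sum_{j\ge1}m_j/j<\infty$.

Put $n_j=j^3$. Choose $j_0\ge1$ so that $\log(2^j/n_j)\ge j/2$ and $n_j\le|O_j|$ for all $j\ge j_0$, and so that $\sum_{j\ge j_0}m_j/j\le1/4$. Below, $j$ ranges over the indices $j\ge j_0$ with $m_j>0$.

Replace the restriction of $m$ to $O_j$ by $n_j$ equal atoms, placed at its quantiles of order $i/n_j$. The function $t\mapsto\min(1,\ell/t)$ is monotone with values in $[0,1]$, so its integral changes by at most $m_j/n_j$.

Move these atoms one at a time to distinct points $t_{j,i}\in O_j$, each by a distance at most $n_j$. The integral changes by at most a further $m_jn_j2^{1-j}$. Both errors are summable in $j$. So, uniformly in $\ell$,
$$g(\ell)=\sum_{j,i}\frac{m_j}{n_j}\min(1,\ell/t_{j,i})+O(1). \tag{D2}$$

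By the intermediate value theorem, there is $P_j\in(0,1)$ with
$$P_j\log\frac{2^j}{n_jP_j}=m_j .$$
Then $P_j\le2m_j/j$, so $\sum_jP_j\le1/2$. Set $p(t_{j,i})=P_j/n_j$, put the remaining mass at $t=1$, and take $F(t)\propto p(t)/t$. This distribution has finite mean and $F(1)>0$, so its stationary process is mixing.

At $t_{j,i}$, the logarithm in (D1) is within $\log2$ of $m_j/P_j$. The point $t=1$ contributes $O(1)$. Comparison with (D2) gives $\mathbf E^\circ=g+O(1)$. ∎

**Proof of Theorem 4(b).** The function $g$ is Lipschitz on $[1,\infty)$, so $g(\log\log\ell)=g(\log k)+O(1)$. The integral condition is equivalent to $\sum_{k\ge2}g(\log k)/(k\log^2k)<\infty$.

For tame $F$, Theorem 1(c) and Eqs. (2), (C1), and (A2) give
$$\mathbf E^\circ(2^k)\le2\langle\log(2+J)1_{\{J<k\}}\rangle+O(1).$$
Summing as in part (a) proves necessity.

For sufficiency, let $\delta_j=g(\log(j+1))-g(\log j)$. This sequence is nonincreasing and $O(1/j)$. Summation by parts gives $\sum_{j\ge2}\delta_j/\log j<\infty$.

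For large $j$, define $P_j\in[0,1/e]$ by $\eta(P_j)=\delta_j$. Then $P_j$ is nonincreasing. Also $P_j\le\delta_j$, and hence $P_j\le2\delta_j/\log j$ eventually. Choose $j_0$ with $\sum_{j\ge j_0}P_j\le1/2$.

On each $O_j$ with $j\ge j_0$, let $p(t)$ be proportional to $t$ with total mass $P_j$. Distribute the remaining mass on $(0,2^{j_0-1}]$, again proportionally to $t$. Then $F(t)\propto p(t)/t$ is nonincreasing and has finite mean. By Theorem 1(c) and Eqs. (2) and (C1),
$$\mathbf E^\circ(\ell)=\sum_{j=j_0}^k\delta_j+O(1)=g(\log k)+O(1).\qquad∎$$

## Appendix E: Renewal Processes Observed Through Noise

The main step is to show that noise leaves only bounded uncertainty about the first event, whatever its prior distribution.

**Lemma.** *Suppose $\langle T^\gamma\rangle<\infty$ for some $\gamma>1/2$. Let the first event after time $0$ occur at an arbitrary random time $D\ge1$, followed by independent copies of $T$ that are independent of $D$. For $n\le\infty$, put $D_n=\min(D,n+1)$ and $Y_1^n=(Y_1,\dots,Y_n)$. Then $H[D_n|Y_1^n]\le c_0$, where $c_0$ depends only on $F$, $Q_0$, and $Q_1$.*

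*Proof.* We may assume $\gamma\le1$. Choose a set $\Gamma$ with $\delta=Q_1(\Gamma)-Q_0(\Gamma)>0$. For a large integer $d$, put
$$r=\lfloor d^{1/8}\rfloor,\qquad m=\big\lceil(2r\langle T^\gamma\rangle)^{1/\gamma}\big\rceil,\qquad\varepsilon=e^{-\delta^2r^2/(2m)} .$$
Because $\gamma>1/2$, we have $m\le d/2$, and $\varepsilon$ decays faster than any power of $d$.

Call a block of $m$ consecutive times *loud* if $Y_t\in\Gamma$ at no fewer than $mQ_0(\Gamma)+\delta r/2$ of them. Given $X$, Hoeffding's inequality shows that a block with no events is loud with probability at most $\varepsilon$. A block with at least $r$ events is loud with probability at least $1-\varepsilon$.

Split the first $r^2$ intervals after $D$ into $r$ consecutive groups of $r$. By Markov's inequality and subadditivity of $x^\gamma$, each group has total length at most $m$ with probability at least $1/2$. By the same argument, all the groups together exceed $d/2$ with probability $O(r^2d^{-\gamma})=O(d^{-1/4})$. The groups are independent, so
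$$\Pr\big((D,D+d]\text{ contains no loud block}\big)\le2^{-r}+O(d^{-1/4})+\varepsilon=O(d^{-1/4}). \tag{E1}$$
There are no events in $[1,D_n)$, so
$$\Pr\big([D_n-2d,D_n)\cap[1,n]\text{ contains a loud block}\big)\le2d\varepsilon. \tag{E2}$$

Draw $D'$ from the conditional law of $D_n$ given $Y_1^n$, conditionally independently of everything else. Then $(D_n,D')$ is exchangeable, and $(D',Y_1^n)$ has the law of $(D_n,Y_1^n)$. This is the resampling device behind the Nishimori identities [19].

Suppose $d<D'-D_n\le2d$. Then $D_n=D$ and
$$(D,D+d]\subset[D'-2d,D')\cap[1,n].$$
So either the event in (E1) occurs, or the event in (E2) occurs with $D'$ in place of $D_n$. By exchangeability,
$$\Pr(d<|D'-D_n|\le2d)=O(d^{-1/4}),$$
uniformly in $n$ and in the law of $D$.

Summing over powers of two bounds $\langle\log(1+|D'-D_n|)\rangle$. Hence, by (A2),
$$H[D_n|Y_1^n]=H[D_n|Y_1^n,D']\le H[D_n-D']\le c_0 .\qquad∎$$

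**Proof of Theorem 5(a).** The upper bounds follow from data processing. Let $B_\ell=\min(B,\ell+1)$. Then $I[A;B_\ell]$ equals $\mathbf E(\ell)$ under $\Pr_\ell$ and $\mathbf E^\circ(\ell)$ under $\Pr_\infty$. Under either law,
$$I[A;B_\ell]\le I[Y_{\le0};Y_1^\ell]+H[A|Y_{\le0}]+H[B_\ell|Y_1^\ell].$$
Apply the lemma forward in time with $D=B$ and $n=\ell$, and backward in time with $D=A+1$ and $n=\infty$. This gives the claim with $c=2c_0$. ∎

**Proof of Theorem 5(b).** Fix $\alpha\in(\gamma,1/2)$. For each $j\ge1$, let $F$ spread mass proportional to $2^{-\alpha j}$ uniformly over $n_j=\lceil2^{j-1}/j\rceil$ consecutive integers in $O_j$. Then $\langle T^\gamma\rangle<\infty$ and $Z(\ell)=O(\ell^{1-\alpha})$.

The cell $O_k$ therefore has $\Pr_\ell$-probability bounded below. Its relative entropy in $R(\ell)$ is at least $\log(2^{k-1}/n_k)$, which diverges. By Theorem 1, $\mathbf E(\ell)\to\infty$.

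Next we show that $\sum_nu_n^2<\infty$, where $u_n$ is the probability of an event $n$ steps after an event. Fix $0<|\theta|\le\pi$. The average of $e^{it\theta}$ over $n_j$ consecutive integers has modulus at most $\pi/(n_j|\theta|)$. This is at most $1/2$ for some $j$ with $2^j=O(|\theta|^{-1}\log(2\pi/|\theta|))$. Thus, for $0<s<1$,
$$\operatorname{Re}\big(1-\varphi(se^{i\theta})\big)\ge\tfrac12\langle1-\cos T\theta\rangle\ge c\Big(\frac{|\theta|}{\log(2\pi/|\theta|)}\Big)^{\alpha}.$$
The reciprocal of the right side is square integrable. Parseval's identity for $1/(1-\varphi)$, with $s\uparrow1$, gives $\sum_nu_n^2<\infty$.

Two independent copies of the process that share an event therefore share a later one with probability $\rho=1-1/\sum_{n\ge0}u_n^2<1$. Take two independent samples from $\Pr_\ell$, and let $N^-$ and $N^+$ count their common events in the past and future. Renewal at the first common event in each direction gives $\Pr(N^\pm>n)\le\rho^n$.

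Choose the flip probability so close to $1/2$ that $\chi=\sum_yQ_1(y)^2/Q_0(y)$ satisfies $\chi^2\rho<1$. On any finite set of times, let $\mathcal L$ be the likelihood ratio of $Y$ with respect to independent $Q_0$ noise. Expanding the square, as in Refs. [14, 15], gives
$$\langle\mathcal L^2\rangle_{Q_0}\le\big\langle\chi^{N^-+N^+}\big\rangle .$$
By the Cauchy–Schwarz inequality, the right side is bounded uniformly in $\ell$.

The mutual information between the past and future coordinates is at most their relative entropy from the product law of the noise. By Jensen's inequality, that is at most $\log\langle\mathcal L^2\rangle_{Q_0}$. Taking the supremum over finite pasts shows that $\mathbf E_Y(\ell)$ is bounded. ∎
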